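# Optimal Rates for Stochastic Gradient Methods in Hilbert Spaces without Convex Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhne, Kreis, Schiela and Herzog gave step sizes for stochastic gradient descent that do not involve the strong convexity parameter $\mu$. Their method converges at rate $O(1/k)$ in general, and linearly under interpolation if the sampled functions are convex. For $L_{\max}$-smooth samples we improve both rates and replace convexity of the samples by uniform continuity of their Hessians. With $\kappa=L_{\max}/\mu$, the linear rate then costs of order $\kappa$ samples per digit of accuracy, in place of the known $\kappa^2$. The method evaluates each sampled gradient twice, and we prove that one evaluation does not suffice. On interpolating quadratic problems, the iteration attains the exact minimax factor $1-1/\kappa$. For every modulus of continuity of the Hessians, we determine the optimal complexity up to absolute constants.

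## 1 Introduction

Stochastic gradient descent (SGD) minimizes a mean
$$F(w)=\int_\Omega f_\xi(w)\,\mathrm dP(\xi)$$
by drawing one *sampled function* $f_\xi$ per iteration and moving against its gradient. Suppose that $F$ is $\mu$-strongly convex and $L$-smooth with minimizer $w^\star$, and write
$$D(w)=F(w)-F(w^\star),\qquad M(w)=\mathbb E_\xi\|\nabla f_\xi(w)\|^2,\qquad V_0=M(w^\star).$$
When the sampled functions are $L_{\max}$-smooth, we put $\kappa=L_{\max}/\mu$. The known convergence rates depend strongly on whether the $f_\xi$ are themselves convex. This paper determines how much of that dependence is necessary.

### 1.1 Known Step Size Strategies

#### 1.1.1 Variance-Based Strategies

Köhne et al. (2023) analyze SGD in a Hilbert space with the step size $\alpha_k=\|\nabla F(w_k)\|^2/(L\,M(w_k))$, assuming that these quantities are known exactly. With $M_{\sup}=\sup_kM(w_k)$, their main theorem states that
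$$\mathbb E D(w_k)\le\frac{L}{\mu^2}\,\frac{M_{\sup}}{k-k_0}\quad\text{if }V_0>0,\qquad \mathbb E D(w_k)\le\Big(1-\frac{\mu^2}{2LL_{\max}}\Big)^kD(w_0)\quad\text{if }V_0=0.\tag{1.1}$$
The first bound holds for all $k$ beyond some $k_0$. The second requires convex, $L_{\max}$-smooth samples. The authors remark that convexity can be dropped at the price of a slower rate.

#### 1.1.2 Strategies for Convex Samples

For convex samples, tuned SGD reaches $\mathbb ED\le\varepsilon$ with $O(\kappa\log(D(w_0)/\varepsilon)+V_0/(\mu\varepsilon))$ samples (Needell et al., 2016; Stich, 2019). Lower bounds are given by Woodworth and Srebro (2021). Strategies that need less knowledge of the problem include exponential schedules (Vaswani et al., 2022) and robust Polyak and line search rules (Jiang and Stich, 2023).

#### 1.1.3 Strategies for Nonconvex Samples

Without convexity of the samples, the analysis of SGD requires step sizes of order $\mu/L_{\max}^2$, and $\kappa$ becomes $\kappa^2$ (Nguyen et al., 2018). The same gap appears for the variance-reduced method of Li, Mou et al. (2022). Jiang and Pananjady (2026) study instance-optimal error bounds under a weaker assumption than individual smoothness.

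Methods for sums of $n$ nonconvex functions pay at least $n$ evaluations per epoch (Allen-Zhu, 2018). For such sums with $n\asymp\kappa^2$ and a strongly convex mean, Peng et al. (2026) prove a lower bound of order $\kappa^2\log(1/\varepsilon)$.

#### 1.1.4 Methods with Two Evaluations

The iteration we study is
$$w^+=w-\alpha\,\nabla f_\xi\big(w+2\alpha\nabla f_\xi(w)\big).\tag{1.2}$$
It is the unnormalized form (Andriushchenko and Flammarion, 2022) of sharpness-aware minimization (Foret et al., 2021), with the ascent step tied to the step size. Related second-order terms stabilize consensus optimization (Mescheder et al., 2017) and same-sample extragradient methods (Mishchenko et al., 2020; Li, Yu et al., 2022). To our knowledge, it has not been observed that (1.2) can replace $\kappa^2$ by $\kappa$.

### 1.2 Noise at the Minimizer

Following Köhne et al. (2023), we call a problem *interpolating* if $V_0=0$. This only says that $w^\star$ is stationary for almost every $f_\xi$. If $w^\star$ even minimizes every sample, then $M\le2L_{\max}D$ and SGD is already fast (cf. Vaswani et al., 2019). The difficult case is the one in which the samples have saddle points at $w^\star$, as indefinite quadratics do.

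### 1.3 Our Contribution

We give step sizes for (1.2) that use neither $\mu$ nor any information on the noise. After $O(K)$ steps they achieve an error of order
$$D(w_0)\,e^{-K/(4\kappa)}+\log^2\!\Big(\frac{2L}{\mu}\Big)\frac{V_0}{\mu K}.$$
This holds in expectation for convex samples, and also for arbitrary indefinite quadratic samples. For general samples with uniformly continuous Hessians, the same rates hold on an event of probability $1-\delta$, once $K$ exceeds a threshold independent of the accuracy. Compared with (1.1), the exponent gains a factor $L/\mu$, the supremum $M_{\sup}$ becomes $V_0$, and the factor $L/\mu$ in the noise term becomes a squared logarithm.

If the Hessians have modulus of continuity $\omega$, we show that the optimal number of gradient evaluations for reducing the distance to $w^\star$ from $R$ to $\varepsilon$ is
$$\Theta\Big(\kappa\log\frac R\varepsilon+\frac1{\mu^2}\int_\varepsilon^R\omega(r)^2\,\frac{\mathrm dr}r+\frac{V_0}{\mu^2\varepsilon^2}\Big).\tag{1.3}$$
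Thus negative curvature causes an extra cost only through the variation of the Hessians. For Hölder continuous Hessians, that cost stays bounded as $\varepsilon\to0$.

### 1.4 Outline

Section 2 shows that one evaluation per sample is insufficient and analyzes a single step of (1.2). Section 3 contains the step sizes and the main convergence result, Theorem 3.2. Section 4 establishes (1.3). The lower bounds are proved in Appendix A.

## 2 Problem Setting

Let $X$ be a separable real Hilbert space. Gradients and Hessians refer to its inner product, so a fixed preconditioner is included. The letters $C$ and $c$ denote positive absolute constants. We write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$.

**Definition 2.1.** A *stochastic optimization problem* (SOP) is a jointly measurable family of differentiable functions $f_\xi\colon X\to\mathbb R$, integrable in $\xi$, such that:

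1. every $\nabla f_\xi$ is $L_{\max}$-Lipschitz;
2. the mean $F$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L\le L_{\max}$;
3. $V_0<\infty$.

These conditions imply $\mathbb E_\xi\nabla f_\xi=\nabla F$, and all iterates below have finite second moments.

**Definition 2.2.** A *modulus* is a nondecreasing function $\omega\colon[0,\infty)\to[0,2L_{\max}]$ such that $\omega(r)/r$ is nonincreasing for $r>0$. An SOP *has modulus* $\omega$ if every $f_\xi$ is twice continuously differentiable and
$$\|\nabla^2f_\xi(u)-\nabla^2f_\xi(v)\|\le\omega(\|u-v\|)\qquad\text{for all }u,v\in X.$$

Quadratic samples have $\omega\equiv0$. Samples with $H$-Lipschitz Hessians have $\omega(r)=\min\{Hr,2L_{\max}\}$. Every twice continuously differentiable SOP has the modulus $\omega\equiv2L_{\max}$.

### 2.1 Problems Arising with One Evaluation

A *method* accesses independent samples $\xi_1,\xi_2,\dots$ through queries $(\ell,u)$, which return the value and gradient of $f_{\xi_\ell}$ at $u$. Queries and output may be arbitrary measurable functions of earlier answers and a random seed. A *one-point method* never repeats a label $\ell$. We also tell a one-point method the exact values of $D$, $\|\nabla F\|$ and $M$ at its query points, so that the rule behind (1.1) is included.

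**Proposition 2.3.** Let $\kappa\ge4$ and $R>0$. For every one-point method with $k$ queries, there is an interpolating quadratic SOP with $F(w)=\frac\mu2\|w-w^\star\|^2$ and $\|w_0-w^\star\|=R$ on which the output $\hat w$ satisfies
$$\mathbb P\Big(\|\hat w-w^\star\|^2\ge\tfrac12\big(1-4/\kappa^2\big)^kR^2\Big)\ge\tfrac12 .$$

*Proof.* See Appendix A.1. ∎

Here $L=\mu$. Hence the linear rate in (1.1) fails without convexity of the samples, and neither momentum nor mini-batching restores it.

### 2.2 Descent Analysis with Two Evaluations

For an interpolating quadratic sample with Hessian $A$, the step (1.2) multiplies $w-w^\star$ by $I-\alpha A-2\alpha^2A^2$. The last term is contractive whatever the signs of the eigenvalues, and it outweighs the variance term of SGD. The following lemma extends this observation.

**Lemma 2.4 (Descent Inequality).** Let $w,u\in X$ and $0<\alpha\le1/(4L_{\max})$. Suppose that either

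1. the SOP has a modulus $\omega$ with $20\,\alpha\,\omega(\|w-u\|)^2\le\mu$, or
2. every $f_\xi$ is convex.

Then the step (1.2) satisfies
$$\mathbb E_\xi\|w^+-u\|^2\le\|w-u\|^2-2\alpha\big(F(w)-F(u)\big)-\tfrac12\alpha^2M(w)+20\,\alpha^2M(u).\tag{2.1}$$

*Proof.* Fix $f=f_\xi$ and put
$$x=w-u,\quad r=\|x\|,\quad g=\nabla f(w),\quad b=\nabla f(u),\quad h=2\alpha g,\quad\tilde g=\nabla f(w+h).$$
Smoothness gives $\|\tilde g\|\le\frac32\|g\|$ and $\|h\|\le\frac r2+\frac{\|b\|}{2L_{\max}}$.

(1) We have $\tilde g-g=B_1h$ and $g-b=B_2x$ with the self-adjoint operators
$$B_1=\int_0^1\nabla^2f(w+th)\,\mathrm dt,\qquad B_2=\int_0^1\nabla^2f(w-tx)\,\mathrm dt.$$
Since $\|B_1-B_2\|\le\omega(r+\|h\|)$, it follows that
$$\big|\langle\tilde g-g,x\rangle-\langle g-b,h\rangle\big|\le\omega(r+\|h\|)\,r\,\|h\|.\tag{2.2}$$
By the properties of a modulus,
$$\omega(r+\|h\|)\,r\le\omega(r)\,(r+\|h\|)\le\tfrac32\omega(r)\,r+\|b\|.$$
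With $e=2\|b\|+\frac32\omega(r)r$, we obtain $\langle\tilde g-g,x\rangle\ge2\alpha\|g\|(\|g\|-e)$. Therefore
$$\|x-\alpha\tilde g\|^2\le r^2-2\alpha\langle g,x\rangle+\alpha^2\big(-\tfrac74\|g\|^2+4e\|g\|\big).$$
Now $4e\|g\|\le\frac54\|g\|^2+\frac{16}5e^2$ and $e^2\le\frac{25}4(\|b\|^2+\omega(r)^2r^2)$, so
$$\|x-\alpha\tilde g\|^2\le r^2-2\alpha\langle g,x\rangle-\tfrac12\alpha^2\|g\|^2+20\alpha^2\big(\|b\|^2+\omega(r)^2r^2\big).$$
Take expectations and use $\langle\nabla F(w),x\rangle\ge F(w)-F(u)+\frac\mu2r^2$. The resulting term $-\alpha\mu r^2$ absorbs $20\alpha^2\omega(r)^2r^2$.

(2) The standard inequalities for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) give
$$f(u)\ge f(w+h)-\langle\tilde g,x+h\rangle+\frac{\|\tilde g-b\|^2}{2L_{\max}},\qquad f(w)\le f(w+h)-\langle\tilde g,h\rangle+\frac{L_{\max}}2\|h\|^2.$$
Monotonicity of $\nabla f$ gives $\langle\tilde g-g,g\rangle\ge0$, and hence $\|g\|\le\|\tilde g\|$. Subtracting the two inequalities and using $4\alpha L_{\max}\le1$, we find
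$$\|x-\alpha\tilde g\|^2\le r^2-2\alpha\big(f(w)-f(u)\big)+\alpha^2\big(2\|\tilde g\|^2-4\|\tilde g-b\|^2\big).$$
Since $\frac52\|\tilde g\|^2\le4\|\tilde g-b\|^2+\frac{20}3\|b\|^2$, the last bracket is at most $-\frac12\|g\|^2+20\|b\|^2$. Taking expectations completes the proof. ∎

For $\omega\equiv2L_{\max}$, inequality (2.2) follows from smoothness alone, so that case needs no second derivatives. Inequality (2.1) also remains valid if $w^+$ is projected onto a closed convex set containing $u$.

The choice $u=w^\star$, together with $2D(w)\ge\mu\|w-w^\star\|^2$, yields
$$\mathbb E_\xi\|w^+-w^\star\|^2\le(1-\mu\alpha)\|w-w^\star\|^2+20\,\alpha^2V_0.\tag{2.3}$$
Thus a step of size $\alpha\le a$ changes an upper bound on the mean squared distance according to
$$\eta+20aV_0/\mu\ \longmapsto\ (1-\mu\alpha)\,\eta+20aV_0/\mu.\tag{2.4}$$
The same holds for expectations restricted to an event determined before the step.

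### 2.3 The Sharp Contraction Factor

In the interpolating case, a longer step gives the best possible constant.

**Proposition 2.5.** Consider an SOP with modulus $\omega$ and $V_0=0$, and let $\alpha=1/(2L_{\max})$. With $r=\|w-w^\star\|$, the step (1.2) satisfies
$$\big(\mathbb E_\xi\|w^+-w^\star\|^2\big)^{1/2}\le\Big(\sqrt{1-1/\kappa}+\frac{5\,\omega(r)}{2L_{\max}}\Big)r.$$
In particular, for quadratic samples,
$$\mathbb E\|w_k-w^\star\|^2\le(1-1/\kappa)^k\|w_0-w^\star\|^2.$$
No method using $k$ samples guarantees a smaller factor, even if the samples are convex quadratics and are revealed completely.

*Proof.* Let $A_\xi=\nabla^2f_\xi(w^\star)$ and $x=w-w^\star$. For every $v$ we have $\|\nabla f_\xi(w^\star+v)-A_\xi v\|\le\omega(\|v\|)\|v\|$. Apply this at the two evaluation points, whose distances to $w^\star$ are at most $r$ and $2r$. Since $\omega(2r)\le2\omega(r)$, we obtain
$$\big\|w^+-w^\star-\phi(A_\xi/L_{\max})\,x\big\|\le\frac{5\,\omega(r)\,r}{2L_{\max}},\qquad\phi(s)=1-\frac s2-\frac{s^2}2.$$
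On $[-1,1]$ we have
$$1-s-\phi(s)^2=\tfrac14s^2(1-s)(3+s)\ge0.$$
The spectral theorem therefore gives $\|\phi(A_\xi/L_{\max})x\|^2\le r^2-\langle A_\xi x,x\rangle/L_{\max}$. By dominated convergence and strong convexity, $\mathbb E_\xi\langle A_\xi x,x\rangle\ge\mu r^2$. Minkowski's inequality yields the upper bound. The lower bound is proved in Appendix A.2. ∎

## 3 Step Sizes and Convergence to Optimality

A constant step size stagnates when $V_0>0$. It may also be unstable far from $w^\star$, where $\omega$ is large. We treat both problems by passing through a geometric range of step sizes.

Fix a budget parameter $K\in\mathbb N$ and let $\bar\alpha=1/(4L_{\max})$. Let $J$ be the smallest positive integer with $40^{1-J}\bar\alpha\le1/(LK)$, and define
$$\alpha_j=40^{\,j-J}\bar\alpha\quad(1\le j\le J),\qquad m_J=K,\qquad m_j=\lceil K/j^2\rceil\quad(j<J).$$
A *sweep* consists of the blocks $j=J,J-1,\dots,1$. Block $j$ draws $N_j$ uniformly from $\{0,\dots,m_j-1\}$, independently of everything else, and performs $N_j$ steps of size $\alpha_j$. A sweep has fewer than $3K$ steps.

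**Algorithm 1.** *Input:* $w_0$, $L$, $L_{\max}$, $K$, and $R\in(0,\infty]$ with $\|w_0-w^\star\|\le R$.

Every step is (1.2) with a fresh sample, followed by projection onto $\mathcal B=\{w:\|w-w_0\|\le R\}$.

1. Perform a sweep.
2. Perform $K$ steps of size $\bar\alpha$.
3. Perform a second sweep and return the last iterate $\hat w$.

The algorithm makes at most $7K$ steps. The input $L=L_{\max}$ is always admissible.

### 3.1 Convergence Analysis

Put $\Lambda=\log^2(2L/\mu)$. The next lemma compares each block both with $w^\star$ and with its own starting point. This is a familiar localization device (cf. Juditsky and Nesterov, 2014; Feldman et al., 2020). The negative term in (2.1) allows us to use it without a bound on $M$.

**Lemma 3.1.** In a sweep, let $y_{j+1}$ and $y_j$ be the iterates entering and leaving block $j$. Let $i$ satisfy $\mu\alpha_im_i\ge\frac14$. Let $S\subset\mathcal B$ be a closed set containing $w^\star$ such that (2.1) holds for all $w,u\in S$ and $\alpha\le\alpha_i$. Suppose that an event $\mathcal E_{i+1}$, determined before block $i$, satisfies
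$$\mathbb E\big[\|y_{i+1}-w^\star\|^2;\mathcal E_{i+1}\big]\le\eta+800\,\alpha_iV_0/\mu$$
for some $\eta\ge0$. For $j\le i$, let $\mathcal E_j$ be the event that $\mathcal E_{i+1}$ occurs and all iterates from $y_{i+1}$ to $y_j$ lie in $S$. Then
$$\mathbb E[D(y_1);\mathcal E_1]\le2\mu\eta+C\Lambda\frac{V_0}{\mu K}.$$

*Proof.* For $j\le i$, define
$$P_j=\mathbb E\big[2D(y_j)+\tfrac12\alpha_jM(y_j);\mathcal E_j\big].$$
Extend block $j$ to $m_j$ steps, with iterates $v_0=y_{j+1},v_1,\dots,v_{m_j}$, and let $u\in\{w^\star,v_0\}$. Apply (2.1) at $w=v_t$ on the event $\mathcal E_{j+1}\cap\{v_0,\dots,v_t\in S\}$. These events decrease with $t$, so the distance terms telescope. Averaging over $t<m_j$, which corresponds to the random choice of $N_j$, gives
$$P_j\le\mathbb E\Big[\frac{\|y_{j+1}-u\|^2}{\alpha_jm_j}+2D(u)+20\,\alpha_jM(u);\ \mathcal E_{j+1}\Big].\tag{3.1}$$
For $j=i$, the choice $u=w^\star$ shows that
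$$P_j\le4\mu\eta+3220\,\alpha_jV_0.\tag{3.2}$$
For $j<i$ we use both choices of $u$ in (3.1). Since $20\alpha_j=\frac12\alpha_{j+1}$, they yield
$$P_j\le\min\Big\{P_{j+1},\ \frac{P_{j+1}}{\mu\alpha_jm_j}+20\,\alpha_jV_0\Big\}.\tag{3.3}$$
By the second bound, (3.2) passes from $j+1$ to $j$ whenever $\mu\alpha_jm_j\ge80$. Hence (3.2) holds at an index $j$ for which either $j=1$ or $\mu\alpha_{j-1}m_{j-1}<80$.

If $j=1$, then $\alpha_j\le1/(\mu K)$. Otherwise $J\ge2$, so $\alpha_1>1/(40LK)$ and
$$40^{\,j-3}\mu/L<\mu\alpha_{j-1}K<80j^2.$$
This implies $j\le C\log(2L/\mu)$ and $\alpha_j\le C\Lambda/(\mu K)$. Finally, the first bound in (3.3) gives $2\,\mathbb E[D(y_1);\mathcal E_1]\le P_1\le P_j$. ∎

We can now state the main convergence result. Each part covers the interpolating and the non-interpolating case at once.

**Theorem 3.2.** Let $\hat w$ be the output of Algorithm 1.

1. Suppose that the SOP has a modulus with $5\,\omega(r)^2\le\mu L_{\max}$ for all $r$, as is the case for quadratic samples, or that the samples are convex. Then for all $K\ge\kappa$, with $R=\infty$ permitted,
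$$\mathbb ED(\hat w)\le4D(w_0)\,e^{-K/(4\kappa)}+C\Lambda\frac{V_0}{\mu K}.$$

2. Suppose that the SOP has modulus $\omega$, that $R<\infty$, and that $\bar r\in(0,R]$ satisfies $5\,\omega(2\bar r)^2\le\mu L_{\max}$. Such an $\bar r$ exists whenever $\omega(r)\to0$ as $r\to0$. Let $\delta\in(0,1)$ and $\hat\kappa=\kappa+\omega(R)^2/\mu^2$, and assume that
$$K\ge C\,\delta^{-1}\hat\kappa\,\log^2(2K)\,\log(2KR/\bar r).\tag{3.4}$$
Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\delta$ and
$$\mathbb E[D(\hat w);\mathcal E]\le2\mu\bar r^2e^{-K/(4\kappa)}+C\Lambda\frac{V_0}{\mu K}.$$

*Proof.* (1) Lemma 2.4 applies to all $w,u$ and all $\alpha\le\bar\alpha$. By (2.4), the iterate entering the second sweep has mean squared distance at most
$$e^{-K/(4\kappa)}\|w_0-w^\star\|^2+20\bar\alpha V_0/\mu.$$
Since $\mu\alpha_Jm_J=K/(4\kappa)\ge\frac14$, Lemma 3.1 applies with $i=J$ and $S=\mathcal B$. The claim follows from $\mu\|w_0-w^\star\|^2\le2D(w_0)$.

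(2) Let $\hat\alpha=1/(80\mu\hat\kappa)<\bar\alpha$. Since $\omega(2R)\le2\omega(R)$, Lemma 2.4 applies to all $w,u\in\mathcal B$ and $\alpha\le\hat\alpha$.

By (3.4), we have $\alpha_1\le1/(\mu K)\le\hat\alpha/40$. Thus the largest index $p$ with $\alpha_p\le\hat\alpha$ satisfies $p\ge2$ and $\alpha_p>\hat\alpha/40$. Moreover $m_j\ge K/J^2$ and $J\le C\log(2K)$. With $\eta=\delta\bar r^2/(40K^2)$, condition (3.4) therefore ensures
$$\mu\alpha_{p-1}m_{p-1}\ge\tfrac14,\qquad4R^2(1-\mu\alpha_p)^{\lfloor\delta m_p/2\rfloor}\le\eta.$$
In either sweep, the event $\mathcal A=\{N_p\ge\lfloor\delta m_p/2\rfloor\}$ has probability at least $1-\delta/2$. All iterates lie within $2R$ of $w^\star$. Conditioning on $N_p$ and applying (2.4) gives
$$\mathbb E\big[\|y_p-w^\star\|^2;\mathcal A\big]\le\eta+20\,\alpha_pV_0/\mu.\tag{3.5}$$

*Case $V_0\ge\mu^2K\eta$.* Use (3.5) in the second sweep and apply Lemma 3.1 with $i=p-1$ and $S=\mathcal B$. Since $\mu\eta\le V_0/(\mu K)$, the claim holds with $\mathcal E=\mathcal A$.

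*Case $V_0<\mu^2K\eta$.* Use (3.5) in the first sweep. Its right-hand side is at most $2K\eta$, and by (2.4) it remains an upper bound until the end of that sweep. On the set
$$S=\{w\in\mathcal B:\|w-w^\star\|\le\bar r\},$$
Lemma 2.4 applies to all $\alpha\le\bar\alpha$. Let $\mathcal E$ be the event that $\mathcal A$ occurs and all iterates from the start of line 2 onward lie in $S$.

Stop this part of the run at its first iterate outside $S$. By (2.3), each of its at most $4K$ steps increases the mean squared distance by at most $20\bar\alpha^2V_0\le\frac54K\eta$. Markov's inequality gives
$$\mathbb P(\mathcal A\setminus\mathcal E)\le\frac{2K\eta+5K^2\eta}{\bar r^2}\le\frac\delta2.$$
Now restrict to $\mathcal A$ and to runs that stay in $S$ during line 2. On this event, (2.4) bounds the mean squared distance after line 2 by $\bar r^2e^{-K/(4\kappa)}+20\bar\alpha V_0/\mu$. Lemma 3.1 with $i=J$ completes the proof. ∎

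**Remark 3.3.** Part (1) covers every problem for which the linear rate in (1.1) is stated. For convex samples, the exponent $K/\kappa$ is already known for SGD. The new assertion is that nonconvex samples admit the same exponent, which by Proposition 2.3 no one-point method achieves.

**Remark 3.4.** Running Algorithm 1 for $K=1,2,4,\dots$ and reporting the last completed output removes the need for a budget, at the cost of constants.

If $\mu$ is known, the factor $\Lambda$ in part (1) can be removed. After block $J$, keep dividing the step size $\alpha$ by 40 and use $m=\lceil80/(\mu\alpha)\rceil$, as long as $\alpha\ge80/(\mu K)$. These blocks take $O(K)$ steps in total and preserve (3.2).

## 4 Optimal Complexity

Theorem 3.2 (2) contains a threshold that depends on $\omega$. We now determine the exact price of Hessian variation when the problem constants are known.

Let $\mathcal P$ be the class of SOPs, in any dimension, with constants $\mu$ and $L_{\max}$, modulus $\omega$, $M(w^\star)\le V_0$, and $\|w_0-w^\star\|\le R$. Define
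$$\varrho_j=2^{-j}R,\qquad n_j=\kappa+\frac{\omega(\varrho_j)^2}{\mu^2}+\frac{V_0}{\mu^2\varrho_j^2}.$$

**Theorem 4.1.** Let $\kappa\ge2$ and $\varepsilon=2^{-I}R$ with an integer $I\ge4$. Let $N^\star$ be the least number of queries with which some method achieves $\mathbb P(\|\hat w-w^\star\|\le\varepsilon)\ge\frac34$ on every SOP in $\mathcal P$. Then
$$c\sum_{j=0}^{I-1}n_j\le N^\star\le C\sum_{j=0}^{I-1}n_j.$$
The upper bound is attained by (1.2) with deterministic step sizes.

This is equivalent to (1.3), because $\omega$ varies by at most a factor 2 on $[\varrho_{j+1},\varrho_j]$.

*Proof.* The lower bound is proved in Appendices A.2 and A.3.

For the upper bound, run the stages $j=0,\dots,I-1$. Stage $j$ makes $T_j=\lceil3840\,n_j\rceil$ steps of size $\gamma_j=1/(1280\,\mu n_j)$. Then $(1-\mu\gamma_j)^{T_j}\le\frac1{16}$ and $\mu\gamma_jT_j\le4$.

Write $n_j=a_j+b_j$ with $b_j=V_0/(\mu\varrho_j)^2$. The sequence $a_j$ is nonincreasing, and $b_{j+1}=4b_j$. Let $p$ be the first index with $b_p\ge a_p$, with $p=\infty$ if $V_0=0$, and put $\tau_j=\varrho_{\min\{j,p\}}$. Then $\omega(\tau_j)^2\le\mu^2n_j$; for $j\ge p$ this follows from $n_j\ge b_p\ge a_p$. Consequently $20\gamma_j\omega(8\tau_j)^2\le\mu$, and (2.3) holds in stage $j$ within distance $8\tau_j$ of $w^\star$.

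Call the run *lost* as soon as a step of some stage $j$ is to start at a distance greater than $8\tau_j$. Let $e_j$ be the mean squared distance after the first $j$ stages, restricted to runs not lost in these stages. By (2.4),
$$e_0\le R^2,\qquad e_{j+1}\le\frac{e_j}{16}+\nu_j,\qquad\nu_j=\frac{20\gamma_jV_0}\mu=\frac{\varrho_j^2\,b_j}{64\,n_j}.\tag{4.1}$$
Stopping the run when it is lost and applying Markov's inequality, we see that it is lost in stage $j$ with probability at most $(e_j+4\nu_j)/(64\tau_j^2)$.

For $j<p$ we have $b_j/n_j\le4^{\,j-p+1}$. For $j\ge p$ we have $\varrho_j^2/\tau_j^2=4^{\,p-j}$. Hence $\sum_j\nu_j/\tau_j^2\le\frac1{24}$. Since $\tau_{j+1}\ge\tau_j/2$, inequality (4.1) shows that $s=\sum_{j<I}e_j/\tau_j^2$ satisfies $s\le1+\frac s4+\frac16$. Thus $s\le\frac{14}9$, and the run is lost with probability less than $\frac1{32}$.

Finally, (4.1) gives $e_{j+1}/\varrho_{j+1}^2\le\frac14e_j/\varrho_j^2+\frac1{16}$. Therefore $e_I\le(4^{-I}+\frac1{12})\varepsilon^2$. The failure probability is at most $\frac1{32}+4^{-I}+\frac1{12}<\frac14$, and each step uses two queries. ∎

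**Remark 4.2.** For interpolating problems with $H$-Lipschitz Hessians, the complexity is $O(\kappa\log(R/\varepsilon)+H^2R^2/\mu^2)$. For interpolating problems with $\omega\equiv2L_{\max}$, it is $\Theta(\kappa^2\log(R/\varepsilon))$. The assumption on the Hessians in Theorem 3.2 therefore cannot simply be omitted.

## 5 Discussion

A second evaluation of each sampled gradient removes the factor $\kappa$ that SGD loses on nonconvex samples, as soon as the Hessians vary little at the scale of the current error. Theorem 4.1 shows that the remaining cost is unavoidable.

The results have some limitations. We assume uniformly smooth samples throughout, which the first bound in (1.1) does not require. Theorem 3.2 (2) needs a bound on the initial distance and excludes an event of small probability. The step sizes that attain (1.3) up to constants use $\mu$, $\omega$ and $V_0$, whereas those of Algorithm 1 do not. Apart from Proposition 2.5, we have not optimized the constants.

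## Appendix A. Proofs of the Lower Bounds

We take $X=\mathbb R^d$ and $w_0=0$, and draw the SOP at random. A bound that holds on average over this draw holds for at least one fixed SOP. All limits refer to $d\to\infty$ with the number of queries fixed.

### A.1 Proof of Proposition 2.3

Let $d$ be even, and let $w^\star$ be uniform on the sphere of radius $R$. Let $Q_\xi=2\Pi_\xi-I$, where $\Pi_\xi$ projects onto a uniformly random subspace of dimension $d/2$. Define
$$f_\xi(w)=\tfrac12\big\langle\big(\mu I+(L_{\max}-\mu)Q_\xi\big)(w-w^\star),\,w-w^\star\big\rangle.$$
Since $Q_\xi$ is orthogonal and has mean zero, this SOP has the required form.

For a unit vector $x$, the variable $\langle\Pi_\xi x,x\rangle$ has the $\mathrm{Beta}(d/4,d/4)$ distribution, so $\mathbb E\langle Q_\xi x,x\rangle^2=2/(d+2)$. The component of $Q_\xi x$ orthogonal to $x$ is isotropic. Therefore
$$\mathbb E\langle Q_\xi x,y\rangle^2\le\tfrac2d\|x\|^2\|y\|^2\qquad\text{for all }x,y.\tag{A.1}$$

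Let the *record* consist of the seed, the query points and gradients so far, and the inner products of these vectors with $w^\star$. It determines every answer: a sampled value equals $\frac12\langle g,u-w^\star\rangle$, where $g$ is the returned gradient, and $D$, $\|\nabla F\|$ and $M$ depend only on $\|u-w^\star\|$. Let $Y$ be the span of the recorded vectors, so that $\dim Y\le2k+1$. Let $y$ be the component of $w^\star$ in $Y^\perp$.

We show by induction that, given the record, $y$ is uniform on a sphere in $Y^\perp$, and we track its norm.

*Adding a query point $u$.* The point is determined by the record. Revealing $\langle u,w^\star\rangle$ thus reveals at most one coordinate of a uniform vector on a sphere. This preserves the induction hypothesis and multiplies $\|y\|^2$ by $1-o_{\mathbb P}(1)$.

*Adding the gradient $g$ at $u\in Y$.* Given the record, the law of $(y,g)$ is invariant under orthogonal maps fixing $Y$ pointwise. Given also $g$ and $\langle g,w^\star\rangle$, the law of $y$ is invariant under those fixing $Y+\mathbb Rg$ pointwise. So the hypothesis is preserved.

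Put $x=u-w^\star$. Its component in $Y^\perp$ is $-y$, so $\|y\|\le\|x\|$. The sample is independent of $x$, $y$ and $Y$. Applying (A.1) to $y$ and to an orthonormal basis of $Y$ gives
$$|\langle g,y\rangle|\le(\mu+o_{\mathbb P}(1))\|x\|\|y\|,\qquad\|P_{Y^\perp}g\|\ge(L_{\max}-2\mu-o_{\mathbb P}(1))\|x\|.$$
Adding $g$ reduces $\|y\|^2$ by $\langle g,y\rangle^2/\|P_{Y^\perp}g\|^2$. For $\kappa\ge4$, this is at most $(4/\kappa^2+o_{\mathbb P}(1))\|y\|^2$.

Add $\hat w$ as a last query point. Then
$$\|\hat w-w^\star\|^2\ge\|y\|^2\ge\big((1-4/\kappa^2)^k-o_{\mathbb P}(1)\big)R^2,$$
and the claim follows for large $d$. ∎

### A.2 The Condition Number and the Noise at the Minimizer

The two arguments in this subsection are standard.

Let $w^\star$ be uniform on $\{\pm R/\sqrt d\}^d$. Let $\xi\in\{0,1\}^d$ have independent entries with mean $1/\kappa$, and set
$$f_\xi(w)=\frac{L_{\max}}2\sum_{i=1}^d\xi_i(w_i-w_i^\star)^2.$$
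Then $F(w)=\frac\mu2\|w-w^\star\|^2$ and $M(w^\star)=0$. Let $U$ be the set of coordinates that occur in none of $N$ samples. Given the sampled functions, the signs of $w^\star$ on $U$ are uniform. Hence
$$\mathbb E\|\hat w-w^\star\|^2\ge R^2\,\mathbb E|U|/d=(1-1/\kappa)^NR^2,$$
which completes the proof of Proposition 2.5.

By the same symmetry, $\|\hat w-w^\star\|^2\ge R^2|U|/d$ with conditional probability at least $\frac12$. Moreover $|U|/d\to(1-1/\kappa)^N$ in probability, and this limit is at least $4^{-N/\kappa}$ for $\kappa\ge2$. In Theorem 4.1 we therefore have
$$N^\star\ge\kappa I.\tag{A.2}$$

For $V_0>0$, take $d=1$, $w^\star=\pm2\varepsilon$ and $f_\xi(w)=\frac\mu2w^2-\xi w$ with $\xi\sim\mathcal N(\mu w^\star,V_0)$. Success for both signs forces the two laws of $N$ samples to have total variation distance at least $\frac12$. Their Kullback–Leibler divergence is $8N\mu^2\varepsilon^2/V_0$. Pinsker's inequality gives
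$$N^\star\ge\frac{V_0}{16\mu^2\varepsilon^2}.\tag{A.3}$$

### A.3 The Variation of the Hessians

We hide successive directions in dense noise behind smooth cutoffs. Peng et al. (2026) use this idea for finite sums. Here the cutoffs are nested balls, which makes the problem interpolating and lets us prescribe the modulus.

After scaling, we may assume $\mu=1$. We may also assume $\omega(r)>0$ for all $r>0$, since otherwise $\omega\equiv0$.

*Construction.* Let $q=\lfloor(I-1)/3\rfloor$. For $1\le j\le q$, put $r_j=8^{-j}R$ and $\sigma_j=c_0\,\omega(r_j)$, with an absolute constant $c_0$ chosen below. Draw $\theta_1,\dots,\theta_q$ independently and uniformly from the unit sphere, and set
$$x_0=0,\qquad x_j=\sum_{i\le j}r_i\theta_i,\qquad w^\star=x_q.$$
Then $\|w^\star\|\le R$. Fix a smooth function $\chi$ that equals 1 on $(-\infty,\frac1{16}]$ and 0 on $[\frac14,\infty)$. Define
$$\chi_0\equiv1,\qquad\chi_j(w)=\chi\big(\|w-x_j\|^2/r_j^2\big).$$
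For $j\ge1$, the function $\chi_j$ equals 1 within distance $r_j/4$ of $x_j$ and vanishes beyond distance $r_j/2$. The support of $\chi_{j+1}$ lies within distance $3r_j/16$ of $x_j$. Thus the supports are nested and the transition shells are disjoint.

A sample $\xi=(z_1,\dots,z_q)$ consists of independent uniform unit vectors. Let
$$f_\xi(w)=\tfrac12\|w\|^2-\langle w^\star,w\rangle-\sum_{j=1}^qh_j(w),\qquad h_j(w)=\sigma_jr_j\,(\chi_{j-1}-\chi_j)(w)\,\langle z_j,w-x_{j-1}\rangle.$$

*Membership in $\mathcal P$.* The functions $h_j$ have mean zero and vanish near $w^\star$. Hence $\nabla^2F$ is the identity and $M(w^\star)=0$.

The second and third derivatives of $h_j$ vanish outside the shells $j-1$ and $j$. On these shells $\|w-x_{j-1}\|\le4r_j$. The product rule gives
$$\|\nabla^2h_j\|\le C_1\sigma_j,\qquad\|\nabla^3h_j\|\le C_1\sigma_j/r_j,$$
where $C_1$ depends only on $\chi$. At any point, at most two of the Hessians $\nabla^2h_j$ are nonzero.

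For two points at distance $t$, at most four terms therefore contribute to the difference of the Hessians of $f_\xi$. By the properties of a modulus, each contributes at most
$$2C_1c_0\,\omega(r_j)\min\{1,t/r_j\}\le2C_1c_0\,\omega(t).$$
With $c_0=1/(8C_1)$, the SOP has modulus $\omega$. Also $\|\nabla^2f_\xi\|\le1+L_{\max}/2\le L_{\max}$.

*Information in an answer.* Put $a_i=w^\star+\sigma_ir_iz_i$. On the open set $\{\|w-x_j\|>r_j/2\}$, the function $f_\xi$ agrees with
$$f_\xi^{[j]}(w)=\tfrac12\|w\|^2-\sum_{i=1}^j\pi_i(w)\big(\langle a_i,w-x_{i-1}\rangle+\langle w^\star,x_{i-1}\rangle\big),$$
where $\pi_i=\chi_{i-1}-\chi_i$ for $i<j$ and $\pi_j=\chi_{j-1}$. This follows from $\sum_i\pi_i=1$.

Consider a method with $N=\sum_j\lfloor\sigma_j^2\rfloor$ queries. After relabeling, its labels lie in $\{1,\dots,N\}$. Write $z_i^\ell$ and $a_i^\ell$ for the vectors of sample $\ell$. Let $\Gamma$ be the Gram matrix of all $\theta_i$ and $z_i^\ell$. It converges to the identity in probability.

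Divide the queries into consecutive windows, where window $j$ has length $\lfloor\sigma_j^2\rfloor$. Assign the output to window $q$. For a fixed sequence $(\ell_1,\dots,\ell_N)$, define a *simulated run* by answering query $t$ in window $j$ with $f^{[j]}_{\xi_{\ell_t}}$, whichever label the method requests.

Let $u$ be a point of this run in window $j$. For $i\le j$, let $S_i$ be the set of prescribed labels in the windows $i,\dots,j$. Since $\sigma_i$ is nonincreasing, $|S_i|\le(j-i+1)\sigma_i^2$. The point $u$ is a function of the seed, of $\Gamma$, and of the family
$$\mathcal V=\{\theta_i:i<j\}\cup\{a_i^\ell:i\le j,\ \ell\in S_i\}.$$

*Distance to the next center.* Suppose first that $\Gamma$ is the identity. Then
$$y=\theta_j-\sum_{i\le j}\sum_{\ell\in S_i}\frac{r_j}{\sigma_ir_i}\,z_i^\ell$$
is orthogonal to $\mathcal V$ and satisfies
$$\langle y,x_j\rangle=r_j,\qquad\|y\|^2\le1+\sum_{n\ge0}(n+1)\,64^{-n}<\tfrac94.$$
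Thus the component $x_j^\perp$ of $x_j$ orthogonal to $\mathcal V$ has norm greater than $2r_j/3$. The family $\mathcal V$ is linearly independent in this case, so $\|x_j^\perp\|$ is a continuous function of $\Gamma$ near the identity. Hence $\|x_j^\perp\|>2r_j/3$ holds with probability tending to one.

The joint law of all the vectors is orthogonally invariant. Given the seed, $\Gamma$ and $\mathcal V$, the vector $x_j^\perp$ is therefore uniform on a sphere in $\mathcal V^\perp$, while $u$ is fixed. If the component $u^\perp$ is nonzero, the squared cosine of its angle with $x_j^\perp$ has mean at most $1/(d-|\mathcal V|)$. Whatever the norm of $u$, it follows that
$$\|u-x_j\|\ge\|u^\perp-x_j^\perp\|\ge(1-o_{\mathbb P}(1))\|x_j^\perp\|.$$
So $\|u-x_j\|>r_j/2$ with probability tending to one.

*Conclusion.* The number of label sequences does not depend on $d$. By a union bound, with probability tending to one the last inequality holds for every point of every simulated run. On this event all simulated answers are true answers for the prescribed labels. By induction on the queries, the actual run then coincides with the simulated run for the labels it requests. Its output satisfies $\|\hat w-w^\star\|>r_q/2\ge\varepsilon$. Undoing the scaling, we obtain
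$$N^\star\ge\frac{c_0^2}{\mu^2}\sum_{j=1}^q\omega(r_j)^2-q.\tag{A.4}$$

Assign to each $i\in\{0,\dots,I-1\}$ the index $j=\min\{q,\max\{1,\lceil i/3\rceil\}\}$. Then $\omega(\varrho_i)\le8\,\omega(r_j)$, and each $j$ is used at most six times. Hence $\sum_{i<I}\omega(\varrho_i)^2\le384\sum_j\omega(r_j)^2$. Since $q\le N^\star$ by (A.2), the bounds (A.2)–(A.4) together prove the lower bound of Theorem 4.1. ∎
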